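# Greedy Maximization of Approximately $k$-Submodular Functions: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Chan, Loukides, and Li gave four approximation guarantees for the greedy maximization of approximately $k$-submodular functions. They cover two notions of approximation and two types of size constraints. We derive all four, with the stated constants, from one short induction. The induction only discards parts of the optimal solution, and it charges the error of the function to what is discarded. It also closes a factor-two gap in the error term of the original analysis for individual size constraints.

## 1 Introduction

A $k$-submodular function [7] assigns a value to each way of choosing $k$ disjoint subsets of a finite set $V$. Such functions model tasks like placing sensors of $k$ types or seeding $k$ topics in a social network [12].

Formally, we write a choice of subsets as a set $S\subseteq V\times[k]$ of *pairs* $(e,i)$, in which each *element* $e$ receives at most one *label* $i$. We call such a set a *solution*. A nonnegative function $f$ on solutions is *$k$-submodular* if, for all solutions $S$ and $T$,
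$$f(S)+f(T)\ge f(S\cap T)+f(S\sqcup T),$$
where $S\sqcup T$ is $S\cup T$ without the pairs whose element has two labels. It is *monotone* if $f(S)\le f(T)$ whenever $S\subseteq T$.

The *total size* (TS) constraint allows at most $B$ pairs. The *individual size* (IS) constraints allow at most $B_i$ pairs with label $i$, and in that case we put $B=\sum_i B_i$. For monotone $k$-submodular functions, Ohsaka and Yoshida [12] showed that the greedy algorithm has ratio $1/2$ under TS and $1/3$ under IS.

Zheng, Chan, Loukides, and Li [15] extended this to a function $F$ that is only close to such an $f$, either in its values ($\varepsilon$-AS) or in its marginal gains ($\varepsilon$-ADR). Their main result is the set of guarantees in Table 1. Its proof uses two constructions of auxiliary solutions, four lemmas, and four summations. This suggests a question:

> **Q.** *Can one short argument give all four guarantees without loss?*

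| | $\varepsilon$-AS | $\varepsilon$-ADR |
|---|---|---|
| TS | $\dfrac{(1-\varepsilon)^2}{2(1-\varepsilon+\varepsilon B)(1+\varepsilon)}$ | $\dfrac{1-\varepsilon}{2}$ |
| IS | $\dfrac{(1-\varepsilon)^2}{(3-3\varepsilon+2\varepsilon B)(1+\varepsilon)}$ | $\dfrac{1-\varepsilon}{3+\varepsilon}$ |

*Table 1: The ratios stated in [15] for general $k$, when the greedy algorithm is run on $F$.*

**Our Contributions.** We answer Q affirmatively, working only from the definitions. The simplification has two sources.

First, the proof in [15] transforms an optimal solution into the greedy one while keeping every budget exactly full. Under IS, this forces a relabeling of elements, and the resulting case analysis runs through each estimate. We let budgets go unfilled and simply discard the pairs that obstruct the next greedy choice. One inequality, proved by induction, then serves all four settings.

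Second, we charge the error once per discarded pair, so it is paid at most $B$ times. The per-iteration estimate in [15] pays it $2B$ times under IS. That estimate yields $4\varepsilon B$ where Table 1 has $2\varepsilon B$ (see Appendix A). Our argument establishes the constant as stated.

**Organization.** Section 2 reviews earlier work and the ideas we borrow. Section 3 fixes definitions. Section 4 contains the entire proof, and Section 5 notes some consequences.

## 2 Related Work

The work of [6] studies $\varepsilon$-AS functions for $k=1$. For general $k$, the analysis in [15] follows [12], which builds on the interpolation between optimal and algorithmic solutions in [8, 14]. The same method, with full-size intermediate solutions, is used for matroid constraints in [13]. It is used for fairness constraints in [16], whose bound for approximate oracles also pays the error $2B$ times. The work of [9] treats approximately $k$-submodular functions under a matroid constraint, and [11] treats additive errors.

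Our proof is also an exchange argument, and its ingredients have precedents. Making room for a new item by discarding at most $p$ others is Mestre's notion of a $p$-extendible system [10]. For monotone submodular set functions, the greedy ratio $1/(p+1)$ goes back to [4]. Analyses that discard optimal items in extendible systems appear in [1, 3], and inexact greedy choices are treated in [1, 5]. Recently, [2] used deletion from a residual optimum, as well as backward induction, for non-monotone $k$-submodular functions with exact oracles. What we add is the single invariant (4.4) below, with its error charge per remaining pair, and the derivation of Table 1 from it.

## 3 Preliminaries

For a pair $b\notin S$, we write $S+b=S\cup\{b\}$. When this is a solution, we write $\Delta_b g(S)=g(S+b)-g(S)$. A solution is *feasible* if it obeys the constraint under consideration. Subsets of feasible solutions are feasible.

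Let $S\subseteq T$ and $b\notin T$, with $T+b$ a solution. The definition of $k$-submodularity, applied to $S+b$ and $T$, gives the diminishing returns property
$$\Delta_b f(T)\le \Delta_b f(S).\tag{3.1}$$

**Definition 3.1** ([15]). Let $0\le\varepsilon<1$, and let $F$ be a nonnegative function on solutions. It is *$\varepsilon$-approximately $k$-submodular* ($\varepsilon$-AS), or *$\varepsilon$-approximately diminishing returns* ($\varepsilon$-ADR), if some monotone $k$-submodular $f$ satisfies the corresponding condition everywhere:
$$
\begin{aligned}
\varepsilon\text{-AS:}&\quad (1-\varepsilon)f(S)\le F(S)\le(1+\varepsilon)f(S),\\
\varepsilon\text{-ADR:}&\quad (1-\varepsilon)\Delta_bf(S)\le \Delta_bF(S)\le(1+\varepsilon)\Delta_bf(S).
\end{aligned}
$$

Throughout, we put
$$\rho=\frac{1+\varepsilon}{1-\varepsilon},\qquad p=\begin{cases}1&\text{under TS},\\ 2&\text{under IS}.\end{cases}$$

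## 4 Approximately $k$-Submodular Function Maximization: One Induction

The algorithms $k$-Greedy-TS and $k$-Greedy-IS of [12, 15] are the two instances of the following procedure.

> **Algorithm 1 (Greedy).** Start with $S=\emptyset$. While some pair $a\notin S$ makes $S+a$ feasible, add such a pair with the largest $\Delta_aF(S)$, breaking ties arbitrarily. Return the final set $X$.

**Theorem 4.1.** *Under TS or IS, for every $k\ge1$ and every feasible solution $O$:*

1. *if $F$ is $\varepsilon$-AS, then $F(O)\le \rho\,\bigl(1+p+(\rho-1)B\bigr)\,F(X)$;*
2. *if $F$ is $\varepsilon$-ADR, then $F(O)\le(1+p\rho)\,F(X)$.*

The reciprocals of the two factors are
$$\frac{(1-\varepsilon)^2}{\bigl((1+p)(1-\varepsilon)+2\varepsilon B\bigr)(1+\varepsilon)}\qquad\text{and}\qquad\frac{1-\varepsilon}{1-\varepsilon+p(1+\varepsilon)}.$$
For $p=1$ and $p=2$, these are exactly the entries of Table 1.

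The theorem rests on one lemma, proved in Section 4.3.

**Lemma 4.1.** *Let $g$ be a nonnegative monotone function on solutions, and let $c,\eta\ge0$. Assume that*
$$\Delta_b g(T)\le c\,\Delta_a g(S)+\eta\tag{4.1}$$
*whenever Algorithm 1 moves from $S$ to $S+a$, and $T\supseteq S$ and $b\notin T$ are such that $T+b$ is feasible. Then every feasible $O$ satisfies*
$$g(O)\le(1+pc)\,g(X)+\eta\,|O|.\tag{4.2}$$

For such $S,a,T,b$, the set $S+b\subseteq T+b$ is feasible. Thus $b$ was a candidate when $a$ was chosen, and
$$F(S+b)\le F(S+a).\tag{4.3}$$

### 4.1 $\varepsilon$-AS Functions with the TS or IS Constraints

*Proof of Theorem 4.1(1).* By (4.3) and the $\varepsilon$-AS condition, $f(S+b)\le\rho f(S+a)$. Using (3.1) and $f(S+a)\le f(X)$, we get
$$\Delta_bf(T)\le\Delta_bf(S)\le\rho f(S+a)-f(S)\le\Delta_af(S)+(\rho-1)f(X).$$
So Lemma 4.1 applies with $g=f$, $c=1$, and $\eta=(\rho-1)f(X)$. Since $|O|\le B$, it gives
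$$f(O)\le\bigl(1+p+(\rho-1)B\bigr)f(X).$$
The claim follows from $F(O)\le(1+\varepsilon)f(O)$ and $f(X)\le F(X)/(1-\varepsilon)$. ∎

### 4.2 $\varepsilon$-ADR Functions with the TS or IS Constraints

*Proof of Theorem 4.1(2).* The marginal gains of $F$ are at least $1-\varepsilon$ times those of $f$, so $F$ is monotone. By the $\varepsilon$-ADR condition, (3.1), and (4.3),
$$\Delta_bF(T)\le(1+\varepsilon)\Delta_bf(T)\le(1+\varepsilon)\Delta_bf(S)\le\rho\,\Delta_bF(S)\le\rho\,\Delta_aF(S).$$
Now apply Lemma 4.1 with $g=F$, $c=\rho$, and $\eta=0$. ∎

### 4.3 The Induction

*Proof of Lemma 4.1.* Let $S$ be a set held by the algorithm at some time, and let $R$ be any set disjoint from $S$ with $S\cup R$ feasible. We show by induction on $|X\setminus S|$ that
$$g(S\cup R)+pc\,g(S)\le(1+pc)\,g(X)+\eta\,|R|.\tag{4.4}$$
Taking $S=\emptyset$ and $R=O$ then gives (4.2).

If $S=X$, then $R=\emptyset$ because the algorithm has stopped, and (4.4) is an equality.

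Otherwise, the algorithm moves to $S'=S+a$, where $a=(e,i)$. Obtain $R'$ by discarding $d\le p$ pairs of $R$ as follows.

* **TS:** unless $R$ is empty, discard one pair, choosing the pair with element $e$ if there is one.
* **IS:** discard the pair with element $e$ and one pair with label $i$, whichever exist. They may coincide.

The element $e$ occurs in neither $S$ nor $R'$, so $S'$ and $R'$ are disjoint and their union is a solution. To see that it is feasible, consider the one budget that $a$ uses. If some pair of $R$ uses that budget, then such a pair was discarded. If none does, then $S'\cup R'$ uses only as much of it as the feasible set $S'$.

Restore the $d$ discarded pairs to $S\cup R'$ one at a time, applying (4.1) to each. Together with monotonicity, this gives
$$g(S\cup R)\le g(S\cup R')+d\bigl(c\,\Delta_ag(S)+\eta\bigr)\le g(S'\cup R')+pc\,\Delta_ag(S)+d\eta.$$
Adding $pc\,g(S)$ and using the induction hypothesis for $S'$ and $R'$, we obtain
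$$
\begin{aligned}
g(S\cup R)+pc\,g(S)&\le g(S'\cup R')+pc\,g(S')+d\eta\\
&\le(1+pc)\,g(X)+\eta\,(|R'|+d).
\end{aligned}
$$
Since $|R'|+d=|R|$, this is (4.4). ∎

## 5 Conclusion and Discussion

All four guarantees in Table 1 follow from the invariant (4.4). Setting $\varepsilon=0$ recovers the ratios $1/2$ and $1/3$ of [12]. Passing from $f$ to an $\varepsilon$-AS function $F$ costs a factor $\rho$, so we also recover the ratios $1/(2\rho)$ and $1/(3\rho)$ that [15] obtains by running the algorithm on a known $f$.

The proof also covers the group size constraints proposed in [15], where the labels are partitioned into groups with one budget each. In the IS rule, replace "label $i$" by "a label in the group of $i$". Theorem 4.1 then holds with $p=2$ and with $B$ the sum of the budgets.

Finally, suppose the error is additive, with $|F-f|\le\tau$. Then (3.1) and (4.3) give (4.1) with $g=f$, $c=1$, and $\eta=2\tau$. Under IS, this yields $f(X)\ge\frac13f(O)-\frac23B\tau$, which improves the loss $\frac43(B+1)\tau$ in [11, Proposition 5.1].

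## Appendix A: The Constant for $\varepsilon$-AS Functions with the IS Constraints

This appendix supports a remark in Section 1 and is not needed for the proof. Let $X_j$ be the greedy solution after $j$ steps, and let $f(\emptyset)=0$. The argument in Appendix B of [15] shows that
$$f(O)-f(X)\le 2\sum_{j=1}^{B}\bigl(\rho f(X_j)-f(X_{j-1})\bigr),$$
and then bounds the right-hand side by $\bigl(2+\frac{2\varepsilon B}{1-\varepsilon}\bigr)f(X)$.

This last step can fail for every $\varepsilon>0$. Let $F=f$ equal $1$ on every nonempty solution, which defines a monotone $k$-submodular function. The right-hand side then equals
$$2\bigl(\rho B-(B-1)\bigr)=2+\frac{4\varepsilon B}{1-\varepsilon}.$$
The summation therefore supports only the ratio with $3-3\varepsilon+4\varepsilon B$ in the denominator. Theorem 4.1 shows that the stated ratio, with $3-3\varepsilon+2\varepsilon B$, is nevertheless correct.
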